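# A SHORT PROOF THAT PARTIAL IMPORTANCE CORRECTION CANNOT IDENTIFY THE BEST PROMPTS IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scoring prompts from stored responses saves rollouts in reinforcement learning with verifiable rewards (RLVR), but the scores depend on how the change of policy is corrected. Anonymous (2026) proved that prefix-only or suffix-only correction cannot identify the true top-$k$ prompts, even with arbitrarily small policy KL, unit effective sample size and GRPO normalization. We give a simpler, self-contained proof of the full theorem. A response consists of two independent signs and is rewarded when they agree. The estimated and true scores are then proportional to the mean of one sign under the behavior and current policies, respectively. Flipping the current mean on a single prompt moves that prompt from first to last without changing the law of the observations. One construction with one parameter covers both corrections, every subset size and every group size.

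## 1 INTRODUCTION

Gradient-based data selection ranks prompts by the component of their policy gradient along a validation direction. Estimating these gradients from stored responses avoids new rollouts (Zhu et al., 2026). Exact importance correction uses the ratios of all tokens, whereas a partial correction omits those before or after the token being scored.

Theorem 1 of *From Selection to Switching in RLVR* (Anonymous, 2026, Appendix B) shows that either omission can make the best subset unidentifiable. Its proof, the only one we know, mixes a visible and a hidden branch within each prompt. It builds this mixture separately for the two corrections and pads a two-prompt pool to reach general $k$. A further lemma handles the group normalization of GRPO (Shao et al., 2024).

**From two branches to separate prompts.** The theorem needs an estimated score with the wrong sign, and a change in a true score that the observations cannot detect. The original mixture lets one prompt supply both. We assign them to different prompts, which removes the mixture. Making the undetectable change move its prompt from first to last also removes the padding.

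The proof has three simplifications: (i) one prompt model without branches serves both corrections; (ii) one pair of pools serves every $k$; and (iii) GRPO normalization follows by factoring one expectation. The sign reversal, originally stated for two candidates, now holds for every pool size.

**Related approaches.** Two ingredients come from Anonymous (2026). Our prompt model is their single-prompt "history distribution" example, with its two biases made free and its tokens allowed in either order. They also equalize KL by reflecting a Bernoulli parameter about a fair behavior policy. The step from identical observation laws to a risk bound is the standard two-point argument (Le Cam, 1973). Earlier examples show the effects of uncorrected state distributions (Imani et al., 2018; Liu et al., 2019) and prefixes (Tian et al., 2026). Prefix ratios suffice when current-policy advantages are available (Zhang et al., 2026); the scores here use only stored terminal rewards. General identities for binary-reward GRPO appear in Bay and Yearick (2026) and in Lemma 1 of Anonymous (2026). Our proof assumes none of these results.

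## 2 Setting and Observed Information

**True and partially corrected scores.** We use the setting of Anonymous (2026). A pool consists of $n$ prompts, each with a behavior policy $\beta$, a current policy $\pi$ and a terminal reward $R$. For a response $(a_1,\ldots,a_T)$ with histories $h_t$, put

$$r_t=\frac{\pi(a_t\mid h_t)}{\beta(a_t\mid h_t)},\qquad z_t=\nabla\log\pi(a_t\mid h_t),\qquad w_t^{10}=\prod_{\tau\le t}r_\tau,\qquad w_t^{01}=\prod_{\tau\ge t}r_\tau .$$

For a unit direction $u$ and $c\in\{10,01\}$, the true and partially corrected scores of a prompt are

$$s_\pi=\sum_t\mathbb E_\pi\big[R\,u^\top z_t\big],\qquad s_c=\sum_t\mathbb E_\beta\big[w_t^c\,R\,u^\top z_t\big]. \tag{1}$$

**Selection rules.** For each prompt, the observation $\mathcal I_c^{(N)}$ records:

- $N$ independent responses from $\beta$, with their rewards;
- the term $w_t^cR\,u^\top z_t$ and its weight $w_t^c$ wherever $u^\top z_t\ne0$, which covers every nonzero directional term;
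- the exact value of $D_{\mathrm{KL}}(\pi\|\beta)$.

A selection rule maps this observation, possibly with independent randomness, to a set $\widehat S$ of $k$ prompts. Retained weights $w_1,\ldots,w_N$ have normalized effective sample size (ESS) $(\sum_\ell w_\ell)^2/(N\sum_\ell w_\ell^2)$.

**Group normalization.** For $K\ge2$ independent responses with mean reward $\bar R$, and a fixed $\eta\ge0$, GRPO replaces each binary reward $R_\ell$ by

$$\widehat A_\ell=\frac{R_\ell-\bar R}{\sqrt{\bar R(1-\bar R)}+\eta},$$

with $\widehat A_\ell=0$ if all rewards agree. The normalized scores make this replacement in Equation (1) and average over the group. The group is drawn from $\pi$ for $s_\pi$ and from $\beta$ for $s_c$. The observation then records stored groups and their normalized terms.

## 3 Indistinguishable Pools from Two Signs

**Theorem 1** (Impossibility under partial correction; Anonymous, 2026)**.** *Let $c\in\{10,01\}$, $N\ge1$, $0<k<n$ and $\zeta>0$. There are two pools $W_0,W_1$ of $n$ prompts, with binary rewards and the same behavior policies, such that:*

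*(a) their top-$k$ sets $S_0^\star,S_1^\star$ under $s_\pi$ are unique and different;*

*(b) $\mathcal I_c^{(N)}$ has the same law in both pools, and $D_{\mathrm{KL}}(\pi\|\beta)<\zeta$ for every prompt in either pool;*

*(c) every selection rule satisfies $\max_{j\in\{0,1\}}\Pr_{W_j}(\widehat S\ne S_j^\star)\ge1/2$;*

*(d) the normalized ESS of the retained weights is one;*

*(e) in both pools, the prompt ranked first by $s_c$ has $s_c>0>s_\pi$.*

*All five conclusions persist under group normalization for every $K\ge2$ and $\eta\ge0$.*

The original statement asks for the sign reversal in (e) only when $n=2$ and $k=1$. The rest of this section is the complete proof.

**Matching-sign construction.** Under either policy, a response consists of two independent tokens $U,V\in\{-1,+1\}$, and its reward is

$$R=\mathbf 1\{U=V\}=\frac{1+UV}{2}.$$

Token $U$ comes first if $c=10$ and last if $c=01$. It is fair under both policies. Token $V$ has mean $b$ under $\beta$ and mean $m$ under $\pi$, where $b,m\in(-1,1)$ depend on the prompt. The policy parameters are the token logits, and $u$ is the coordinate direction of the logit of $U$, shared by all prompts.

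Thus $u^\top z_t=\mathbf 1\{U=1\}-\tfrac12=U/2$ at the position of $U$, and $u^\top z_t=0$ at the position of $V$. By the choice of order, the weight $w_t^c$ at $U$ contains only the ratio of $U$, which is one. This proves (d). The only retained term is $RU/2=(U+V)/4$, so

$$s_c=b/4,\qquad s_\pi=m/4. \tag{2}$$

**Two pools.** Take $0<\epsilon<1/n$ and give the prompts $x_0,\ldots,x_{n-1}$ the following means.

| Prompt | $b$ in both pools | $m$ in $W_0$ | $m$ in $W_1$ |
|---|---|---|---|
| $x_0$ | $0$ | $+n\epsilon$ | $-n\epsilon$ |
| $x_i$, $1\le i<n$ | $i\epsilon$ | $-i\epsilon$ | $-i\epsilon$ |

By Equation (2), the true scores within each pool are distinct, and $x_0$ ranks first in $W_0$ and last in $W_1$. Since $0<k<n$, it belongs to $S_0^\star$ but not to $S_1^\star$, proving (a). In both pools, $s_c$ ranks $x_{n-1}$ first, and this prompt has $s_c=-s_\pi=(n-1)\epsilon/4>0$. This proves (e).

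**Identical observations.** The stored responses have the same law in both pools. Their rewards, terms $(U+V)/4$ and unit weights are the same functions of those responses. The KL values also agree: only $x_0$ differs between the pools, and the relabeling $V\mapsto-V$ fixes its behavior policy while exchanging its two current policies. As $\epsilon\to0$, each of the finitely many policies tends to the uniform law on the four responses. Every KL value is therefore below $\zeta$ for small enough $\epsilon$. This proves (b).

The output $\widehat S$ of any rule consequently has the same law in both pools. Under that law, the disjoint events $\{\widehat S=S_0^\star\}$ and $\{\widehat S=S_1^\star\}$ cannot both have probability above $1/2$. This proves (c).

**Normalization changes only a constant.** Given either value of $V$, the fair sign $U$ matches it with probability $1/2$. For every prompt and either policy, the group rewards $(R_1,\ldots,R_K)$ are therefore uniform on $\{0,1\}^K$ and independent of $(V_1,\ldots,V_K)$. Since $U_\ell/2=(R_\ell-\tfrac12)V_\ell$,

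$$\mathbb E\big[\widehat A_\ell\,U_\ell/2\big]=C\,\mathbb E[V_\ell],\qquad C=\mathbb E\big[\widehat A_1(R_1-\tfrac12)\big],$$

where $C$ depends only on $K$ and $\eta$. If all rewards agree, $\widehat A_1=0$. Otherwise $0<\bar R<1$, so $\widehat A_1$ and $R_1-\tfrac12$ have the same nonzero sign. The second case has positive probability, hence $C>0$.

The normalized scores are thus $Cb$ and $Cm$, which preserves every ranking and sign in Equation (2). The weights and KL values are unchanged, and the terms $\widehat A_\ell U_\ell/2$ are the same functions of the stored responses in both pools. Conclusions (a)–(e) follow as before. ∎

## 4 Discussion and Limitations

**The proof needs fewer objects and steps.** Table 1 compares the two arguments. Our pools do not depend on $k$, $N$, $K$ or $\eta$.

Table 1: Components of the original proof and the present proof.

| Component | Anonymous (2026) | Section 3 |
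|---|---|---|
| Prompt model | Two tokens and a random branch | Two independent tokens |
| Two corrections | Two constructions and score calculations | One, with the token order exchanged |
| Parameters | $h,\epsilon,\nu_1,\nu_2,\nu$, linked by inequalities | $\epsilon$ |
| Prompts that differ between pools | Two | One |
| General $k$ | Two kinds of padding prompts | No further step |
| GRPO | Lemma conditioning on the success count | Independence of $R$ and $V$ |

**The same prompts give two further conclusions.** First, the token-level ratio $r_t$ also equals one at $U$. The sign reversal therefore holds when both prefix and suffix corrections are omitted, as in the original paper's single-prompt examples.

Second, more pools give the optimal risk bound. For each $k$-set $S$, take $b=0$ on every prompt, $m=\epsilon$ on $S$ and $m=-\epsilon$ elsewhere. This pool has true top-$k$ set $S$. By the argument for (b), all $\binom nk$ pools have the same observation law and arbitrarily small KL. A rule's success probabilities across them sum to one, so its worst-case error is at least $1-\binom nk^{-1}$. Uniform selection attains this value.

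**Limitations.** The theorem concerns exact identification of the top-$k$ set. For fixed $n$, the score gaps vanish with $\epsilon$, so it gives no fixed lower bound on lost score or training reward. It also depends on the stated observation set: the omitted ratio of $V$ at $x_0$ would reveal the pool. Both restrictions apply to the original result as well.

## 5 Conclusion

For matching-sign prompts, a partially corrected score measures the behavior mean of one token, while the true score measures its current mean. Flipping the current mean on one prompt changes the top-$k$ set for every $0<k<n$ and leaves the observation law unchanged. Because the reward is independent of that token, the conclusion survives GRPO normalization.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proof has not been formally machine-checked.
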